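# The Critical Subsample Exponent for Predictive Partition Matching in Density-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive partition matching compresses a dataset into an affinely transformed uniform subsample of size $n$. Its aim is to preserve the law of the density-based partitions generated by Pólya urn trajectories of length $L$. Consistency is known under stability conditions that make this law degenerate. We determine the worst-case size of the subsample without those conditions, for ideal Gaussian-kernel level-set clustering in a fixed dimension $d\ge2$. The critical size is $L^{\gamma_d+o(1)}$, where

$$\gamma_d=\max\Big\{\frac32,\ \frac{5d-1}{3d+1}\Big\}.$$

Below this size, and with at least $4d+4$ reference points, there are examples on which every affine map of bounded norm returns the wrong partition with high probability. Above it, the untransformed subsample is uniformly consistent for any fixed number of reference points. Both results concern problems in which the threshold is at least polynomially small relative to one kernel's height and a fixed fraction of the mass lies away from the clustering domain. The upper bound averages the loss over thresholds in a window of relative width $1/L$.

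**Keywords:** Bayesian nonparametrics; coresets; density-based clustering; lower bounds; Pólya urn; variation of information.

## 1 Introduction

Density-based clustering takes the groups in a dataset to be the connected components of an upper level set of its density (Hartigan, 1975). Uncertainty about these groups can be described by simulating future observations, smoothing them, and recording the partition they induce. Flores (2025) proposes to run this simulation from a coreset. The coreset is a uniform subsample of size $n$, which seeds a Pólya urn of length $L$, together with a fitted affine map.

Theorem 3 of Flores (2025) shows that the construction is consistent whenever $n$ and $L$ diverge. It fixes the sampling distribution, bandwidth and threshold, and imposes geometric stability. Bariletto and Walker (2026) and Li and Wade (2026) use stability conditions in related models. Under such conditions the law of the partition at a fixed level tends to a point mass, so there is eventually no uncertainty to preserve. This leaves open how large the subsample must be for a guarantee that is uniform over clustering problems.

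Resampling theory gives a partial answer. For arbitrary statistics, drawing $L$ of $n$ observations without replacement works when $n\gg L$. Drawing with replacement works when $n\gg L^2$, because no observation is then repeated (Politis and Romano, 1994). The second requirement can be weakened for statistics that are insensitive to repeats (Bickel et al., 1997), but repeats can invalidate the ordinary bootstrap for topological summaries (Roycraft et al., 2023; Su, 2026). Bootstrap inference for cluster trees (Kim et al., 2016) controls a sup-norm error rather than the law of a partition. Lower bounds for kernel density coresets (Phillips and Tai, 2020) and Bayesian coresets (Campbell, 2024) also concern other targets. To our knowledge, the generic requirement $n\gg L^2$ was the best available without stability.

We show that neither $L$ nor $L^2$ is the right scale. For Gaussian kernels and ideal level sets, under the two conditions and the threshold averaging described in the abstract, the worst-case requirement is $n=L^{\gamma_d+o(1)}$. The exponent is $3/2$ for $2\le d\le5$. It then increases towards $5/3$, taking the values $1.56$ and $1.6$ in the dimensions $8$ and $13$ of the experiments in Flores (2025). Affine maps of bounded norm do not lower it.

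Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material that follows.

## 2 Background and methodology

### 2.1 Predictive trajectories

Let $Y_1,\dots,Y_N$ be i.i.d. from $P_0$ on $\mathbb R^d$. We may take the uniform subsample to be $Y_{1:n}$. For a conditioning size $m\in\{n,N\}$, a trajectory follows the urn of Blackwell and MacQueen (1973):

$$\widetilde Y_j\mid Y_{1:m},\widetilde Y_{1:j-1},\phi\ \sim\ \frac{\alpha G_\phi+\sum_{i\le m}\delta_{Y_i}+\sum_{j'<j}\delta_{\widetilde Y_{j'}}}{\alpha+m+j-1},\qquad j=1,\dots,L. \tag{2.1}$$

Here $\alpha\ge0$ is fixed. The base measure $G_\phi$ may be random and may depend on the data in any way.

The coreset trajectory is transformed by a map in

$$\mathcal K=\{y\mapsto Ay+b:\ \|A\|_{\rm op}\le c_0,\ b\in\mathbb R^d\},$$

where $c_0\ge1$ is any fixed constant. With $c_0=5$, this family contains every candidate considered by Flores (2025).

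### 2.2 Partitions and reference-set comparison

The bandwidth $h$ is arbitrary, and we measure lengths in units of $h$. For a finite point measure $\xi$, put

$$K_y(x)=e^{-|x-y|^2/2},\qquad F_\xi=\int K_y\,\xi(dy).$$

The Gaussian kernel density estimate of a trajectory $\xi$ is proportional to $F_\xi$. A density threshold $\tau$ corresponds to the level $t=L(2\pi h^2)^{d/2}\tau$ of $F_\xi$, so $t=1$ is the height of a single kernel.

The domain $\mathcal X$ is a compact axis-parallel box containing reference points $x_1,\dots,x_R$. Two reference points share a block when a path in $\{x\in\mathcal X:F_\xi(x)\ge t\}$ joins them. Points below the threshold are singletons. Given the data, let $\mu_t^N$ and $\mu_t^n(T)$ be the laws of this partition under the full-data and transformed coreset trajectories. The loss is

$$J_W(T;t)=W_{\rm VoI}\{\mu_t^N,\mu_t^n(T)\},$$

the $1$-Wasserstein distance for the variation of information. Distinct partitions are at VoI distance between $2\log2/R$ and $\log R$ (Meilă, 2007). Hence

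$$\frac{2\log 2}{R}\,{\rm TV}\le W_{\rm VoI}\le(\log R)\,{\rm TV}. \tag{2.2}$$

For a nominal threshold $t_0$, let $\bar J(T)$ be the average of $J_W(T;t)$ over $t\in\mathcal I=[t_0,(1+1/L)t_0]$.

## 3 Theoretical analysis

Fix $d\ge2$, $R\ge2$, $a\ge3$ and $0<p_0\le1/2$. An *instance* consists of $P_0$, $\mathcal X$, the reference points and $t_0$, all of which may depend on $L$. It is *admissible* if it satisfies two conditions.

**(A1) Polynomial threshold.** $t_0\ge L^{-a}$.

**(A2) Mass outside the domain.** $P_0\{y:{\rm dist}(y,\mathcal X)>\log L\}\ge p_0$, with distance measured in bandwidths.

No smoothness, margin or separation condition is imposed. Constants and $o(1)$ terms may depend on $d,R,a,p_0,\alpha,c_0$, but not on the instance or the base measure.

### 3.1 A lower bound for affine coresets

**Theorem 1 (Failure below the critical size).** *Let $R\ge4d+4$ and $\delta>0$. For all large $L$, all $N\ge L^3$ and all*

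$$1\le n\le L^{\gamma_d}/(\log L)^{d+3},$$

*there are an admissible instance and a partition $s_0$ with the following property. With probability at least $1-\delta$ over the data, for every $t\in\mathcal I$ and every $T\in\mathcal K$,*

$$\mu_t^N\{s_0\}\ge1-\delta,\qquad \mu_t^n(T)\{s_0\}\le\delta .$$

*On this event, $J_W(T;t)\ge(1-2\delta)\,2\log2/R$.*

The theorem covers every fitting and selection rule with values in $\mathcal K$, including one that minimizes $J_W$ exactly.

The main example is a ladder. Two clusters face each other at $M$ rungs, each supported by about $w=L/M$ observations. About $B$ further observations fall between the clusters. One of them cannot complete a rung, but a repeated one can.

The density at a rung has relative noise $w^{-1/2}$, so two distinct observations can imitate a repeat only if they are within about $w^{-1/4}$ of each other. Placing them on a spherical cap gives $w^{(d-1)/4}$ distinguishable positions per rung. Close pairs and triples are absent from the full-data trajectory if

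$$B\ll\min\{(Mw^{(d-1)/4})^{1/2},\ M^{2/3}\}.$$

The right side has maximal order $L^{\gamma_d-1}$. The coreset urn repeats an observation with probability about $L/n$, so it joins the clusters when $n\ll BL$.

### 3.2 The influence of a repeated observation

The next result shows that no other geometry is substantially more sensitive to repeats. For two reference points $x_1,x_2$ and a continuous function $F$, define the bottleneck height

$$\beta(F)=\sup_\Gamma\min_{x\in\Gamma}F(x),$$

where $\Gamma$ ranges over paths in $\mathcal X$ from $x_1$ to $x_2$. Write $\beta(\xi)=\beta(F_\xi)$ and $\iota=L^{-a-4}$.

**Proposition 2 (Influence bound).** *Let $\xi$ be a Poisson process whose intensity $\nu$ has total mass at most $L$. Let $\zeta$ be a fixed point measure with at most $\sqrt L$ points, and let $t\ge L^{-a}$. Then, uniformly in these choices,*

$$\int\Big(\Pr\{\beta(\xi+\zeta+2\delta_y)>t\}-\Pr\{\beta(\xi+\zeta)\ge t-5\iota\}\Big)\,\nu(dy)\le L^{\gamma_d-1+o(1)} .$$

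For a single added point, the bound $\sqrt L$ holds for every increasing event, by the usual covariance argument (see O'Donnell, 2014, for the Boolean version). We reduce a repeated point to distinct points by local modifications, in the spirit of Aizenman and Grimmett (1991). The main step is geometric: in a small cube, the positions of a repeated point fall into about $\epsilon^{-(d-1)/2}$ classes at relative accuracy $\epsilon$, whatever the surrounding observations are.

### 3.3 Consistency without stability

**Theorem 3 (Consistency above the critical size).** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $L\ge2$, all $N\ge n\ge1$ and all admissible instances,*

$$\mathbb E\,\bar J(I)\le C\Big(\sqrt{\frac Ln}+\frac{L^{\gamma_d+\varepsilon}}{n}\Big).$$

The first term is the sampling variability of the subsample, and the second is the bias caused by repeats. Neither partition law needs to concentrate. The two theorems together identify the exponent.

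**Corollary 4 (Critical exponent).** *Let $R\ge4d+4$, $n=\lceil L^\gamma\rceil$ and $N\ge\max\{n,L^3\}$. As $L\to\infty$, the supremum of $\mathbb E\inf_{T\in\mathcal K}\bar J(T)$ over admissible instances tends to zero if $\gamma>\gamma_d$. It stays bounded away from zero if $\gamma<\gamma_d$. The same holds with $\bar J(I)$ in place of the infimum.*

## 4 Discussion

The consistency theorem of Flores (2025) has a uniform version in our setting, but only for subsamples polynomially larger than the trajectories they generate. There is no conflict with that theorem, since our examples vary with $L$. The lower bound is a worst-case statement and does not exclude gains on particular datasets.

The excess of $\gamma_d$ over one is caused entirely by repeats. If trajectories are drawn from the subsample without replacement, the classical argument in Step 1 of Section S5 gives error $O(\sqrt{L/n})$ relative to i.i.d. trajectories.

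Several questions remain open. We do not know whether (A2) or the threshold averaging can be removed from Theorem 3. That theorem concerns the identity map, not the map chosen by paired loss. We also have not treated $d=1$, weighted or nonlinearly transformed coresets, or the graph implementation with calibrated thresholds.

## Supplementary Material

Throughout, $L$ is large.

### S1 Ancestry in the urn

Each draw in (2.1) is a *fresh* draw from $G_\phi$, a copy of a data point, or a copy of an earlier draw. Following copies backwards assigns each draw an *ancestor*. The ancestry is independent of the data and of $\phi$. Three facts follow from (2.1).

- **(U1)** The expected number of fresh draws is at most $\alpha\min\{L/m,\,1+\log L\}$.
- **(U2)** Given no fresh draws, each ancestor is uniform on $\{1,\dots,m\}$. The expected number of $k$-sets of draws with a common ancestor is $\binom Lk\prod_{j=2}^k\frac{j}{m+j-1}\le L^k/m^{k-1}$.
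- **(U3)** Draw $j$ copies an earlier draw with probability $(j-1)/(\alpha+m+j-1)$, independently over $j$.

### S2 Proof of Theorem 1

It suffices to consider sequences $L\to\infty$ along which $n/L$ either diverges or is bounded. We construct events that do not depend on $T$ or $t$ and whose probability tends to one under the joint law of data and trajectory. Markov's inequality then gives the conditional statements, and (2.2) gives the bound on $J_W$.

Since $N\ge L^3$, (U1) and (U2) let us treat the full-data trajectory as i.i.d. from $P_0$. Our thresholds satisfy $t\ge L^{-3}$, so every point of a level set lies within $\varrho=\sqrt{8\log L}$ of a trajectory point.

#### S2.1 The case $n/L\to\infty$

**Construction.** Let $M=\lfloor L/(\log L)^5\rfloor$ if $d\le5$, and $M=\lfloor L^{(3d-3)/(3d+1)}\rfloor$ if $d\ge6$. Put

$$w=\frac{L}{16M},\quad B=\frac{L^{\gamma_d-1}}{(\log L)^{d+1}},\quad \epsilon=\frac{(\log L)^2}{\sqrt w},\quad D=10\sqrt{\log w},\quad H=L^5 .$$

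Then $\epsilon\to0$ and $w\le L^{4/19}$. The measure $P_0$ has four parts.

- Two *rails* consist of the atoms $r_i=\frac34iDe_1$ and $r_i'=r_i+\frac54De_2$, for $1\le i\le M$. Each atom has mass $w/L$.
- Each *cap* $\{y:|y-r_i|=D,\ |y-r_i-De_2|\le1\}$ carries uniformly distributed mass $B/(ML)$.
- A far atom at $H^2e_1$ has mass $1/2$.
- The remaining mass is shared equally by the *anchors* $\pm He_k$, for $1\le k\le d$.

The rails and caps lie within $L$ of the origin. Take $\mathcal X=[-2H,2H]^d$, so that (A2) holds.

The reference points are $r_1,r_M,r_1',r_M'$ and the pair $z,z+e_1$ for each anchor $z$. Any further reference points are placed within distance one of $r_1$. The partition $s_0$ has one block for each rail and one for each anchor.

Let $\rho$ minimize $we^{-s^2/2}+2e^{-(D-s)^2/2}$ over $s\in[0,D]$. Denote the two terms at $\rho$ by $v_1,v_2$, and put $v=v_1+v_2$. The first term decreases in $s$, the second increases, and both have order $w^{-12.005}$ at $s=0.51D$. Hence

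$$\rho=0.51D+O(1/D),\qquad v\asymp w^{-12.005}.$$

Stationarity gives $v_2=\rho v/D\ge v/2$. Set $t_0=(1-3\epsilon)v$, which exceeds $L^{-3}$.

**Counts.** By (U1) and (U2), with probability tending to one neither trajectory has a fresh draw or an ancestor used more than $\log L$ times. Given such an ancestry, the count at a rail atom is a sum of independent terms bounded by $\log L$. Its mean is $w$ and its variance is at most $w\log L$. By Bernstein's inequality, with probability tending to one all rail counts lie in $(1\pm\epsilon)w$ and every anchor is drawn.

A single kernel is much larger than $v$ within distance $3D/8$ of its centre. Thus each rail is connected in the level set, and every sampled point of the $i$th cap is connected to $r_i'$.

**The full data give $s_0$.** Let $\eta=20\sqrt\epsilon$. The expected number of triples of draws in a common cap is at most $B^3/M^2$. The expected number of pairs in a common cap at distance less than $\eta$ is $O(B^2\eta^{d-1}/M)$. Both tend to zero for our parameters. We may therefore assume that each cap contains at most two draws, at least $\eta$ apart.

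Let $F$ be the kernel sum of the trajectory. It is below $t_0$ on the sphere $|x|=2L$. Inside that sphere, we show that $F<t_0$ on the boundary of

$$\Omega=\{x:\langle x,e_2\rangle<0.4D\}\ \cup\ \bigcup_i\{x:|x-r_i|<\rho\}.$$

This boundary separates the two rails.

Let $x$ be a boundary point and $r_i$ a nearest atom of the first rail. All other rail atoms and caps are at squared distance at least $0.3D^2$ from $x$. Together with the anchors and the far atom, they contribute

$$O(we^{-0.15D^2})=O(w^{-14})=o(\epsilon v).$$

The atom $r_i$ contributes at most $(1+\epsilon)v_1$. If $\langle x,e_2\rangle=0.4D$, the $i$th cap is also negligible, and $F(x)<t_0$.

Otherwise $|x-r_i|=\rho$. Write $\hat x,\hat y$ for the unit vectors from $r_i$ towards $x$ and towards a cap point $y$. Then

$$|x-y|^2=(D-\rho)^2+\rho D\,|\hat x-\hat y|^2 .$$

If the cap has two draws, one of them has $|\hat x-\hat y|\ge\eta/(2D)$. So the cap contributes at most $\frac12v_2(1+e^{-\eta^2/16})\le v_2-5\epsilon v$. It follows that $F(x)<(1-4\epsilon)v<t_0$, and the partition is $s_0$.

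**The coreset repeats a cap point.** By (U3), with probability tending to one at least $L^2/(4n)$ draws copy earlier draws. Hence at least $L^2/(4n\log L)$ ancestors are repeated. Each lies in a cap independently with probability $B/L$, and

$$\frac{BL}{4n\log L}\ge\frac{\log L}4 .$$

With probability tending to one, some point $y$ of some cap $i$ is therefore drawn at least twice. Along the segment from $r_i$ to $y$ we then have $F\ge(1-\epsilon)v$. Thus all trajectory points in the rails and caps lie in one component, for every $t\in\mathcal I$.

**No map repairs this.** Suppose that $T(y)=Ay+b$ in $\mathcal K$ produces $s_0$. Let $Z=\{0,\pm He_1,\dots,\pm He_d\}$. Each point of $Z$ is within $L$ of a reference point in a nonsingleton block. It is therefore within $O(L)$ of a point of $T(Z\cup\{H^2e_1\})$.

Suppose $T(H^2e_1)$ were one of these points. Then $|Ae_1|=O(1/H)$, so the images of $0$ and $\pm He_1$ would be within $O(1)$ of one another. At most $2d$ of the $2d+1$ points of $Z$ could then be served. Hence $T$ permutes $Z$ up to errors $O(L)$.

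The identities $\sum_Zz=0$ and $\sum_Zzz^\top=2H^2I$ now give $b=O(L)$ and $AA^\top=I+O(L^{-4})$. All distances change by a factor $1+O(L^{-4})$. The connections found above survive, so the images of all rail and cap draws lie in one component.

The components containing $r_1$ and $r_1'$ lie within $O(L)$ of the origin. Each contains a local maximum $x$ of the transformed kernel sum $F$. At such a point,

$$\Delta F(x)=\sum_j\big(|x-T\widetilde Y_j|^2-d\big)K_{T\widetilde Y_j}(x)\le0 .$$

Some $T\widetilde Y_j$ is therefore within $\sqrt d$ of $x$, and its own kernel connects it to $x$. This point is the image of a rail or cap draw. So $r_1$ and $r_1'$ share a block, a contradiction.

#### S2.2 The case of bounded $n/L$

By (U3), there is a constant $\kappa\in(0,1/2)$ such that the coreset trajectory has at most $(1-\kappa)L$ distinct ancestors with probability tending to one.

Place $M=\lfloor\sqrt L\rfloor$ atoms on a line, with spacing $s=\sqrt{20\log L}$ and mass $(1+\kappa)(\log M)/L$ each. Let $\mathcal X$ be a box containing them, and put the remaining mass on one far atom so that (A2) holds. Take $t_0=L^{-3}$ and place the reference points at the two ends of the line. With probability $1-O(M^{-\kappa})$, an i.i.d. trajectory hits every atom. Its partition is then the single block $s_0$.

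The data ancestors of the coreset trajectory miss a given atom with probability at least $M^{-1+\kappa^2-o(1)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence, with probability tending to one, these ancestors hit no $k=\lceil M^{1-\kappa^2/2}\rceil$ consecutive atoms. Call the fresh draws and the far atom *extra* points. By (U1), there are at most $(\log L)^2$ of them with probability tending to one.

If $T$ produces $s_0$, the two ends are joined by a sequence of distinct balls of radius $\varrho$, centred at transformed trajectory points, in which consecutive balls intersect. Let $s'$ be the spacing of the transformed atoms.

- If $s'<0.9s$, the sequence spans at most $0.9Ms+O(\varrho\log^2L)$.
- If $s'\ge0.9s$, balls around nonconsecutive atoms are disjoint. The sequence then has fewer than $k$ balls in a row without an extra point, so it spans $O(\varrho k\log^2L)$.

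Both spans are less than $(M-1)s$, a contradiction. ∎

### S3 Replacing a repeated point by two distinct points

Put $\ell=\sqrt{2(a+6)\log L}$. Then $L^2$ points at distance at least $\ell$ from $x$ contribute at most $\iota$ to the kernel sum at $x$.

Divide $\mathbb R^d$ into congruent cubic *cells* of diameter $\ell^{-2}$. For a cell $c$, let $Q_r$ be the concentric closed cube of half-side $r\ell$.

**Lemma S1.** *Let $x_1,x_2\notin Q_2$, $t\ge L^{-a}$ and $0<\epsilon<1$. Let $\chi$ be a point measure on $Q_3$ with at most $L^2$ points. There is a Borel partition of $c$ into at most $\ell^{O(1)}\epsilon^{-(d-1)/2}$ pieces, depending measurably on $\chi$, with the following property.*

*Suppose that $F'\ge F$ are continuous, and that $F\le F_\chi+\iota$ and $F'\ge(1+\epsilon)F_\chi$ on $Q_2$. If $y_1,y_2$ lie in the same piece, then*

$$\beta(F+2K_{y_1})>t\quad\Longrightarrow\quad\beta(F'+K_{y_1}+K_{y_2})\ge t-5\iota .$$

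The proof uses semialgebraic geometry. Call a set *simple* if it lies in a space of dimension $O(1)$ and is defined by a Boolean combination of $\ell^{O(1)}$ polynomial inequalities of degree $\ell^{O(1)}$. A function is simple if its graph is. We use the following results.

- First-order formulas of bounded length in simple sets define simple sets. A simple set has $\ell^{O(1)}$ connected components, each simple and path-connected (Basu et al., 2006).
- Semialgebraic choices exist, semialgebraic maps on open sets are $C^2$ on a dense open subset, and polynomials have finitely many critical values (Basu et al., 2006).
- A simple subset $X$ of a unit cube, of dimension at most $k$, is covered by the images of $\ell^{O(1)}$ maps $(0,1)^k\to X$ whose derivatives of order at most two are bounded by $2$. This is the Yomdin–Gromov lemma in the quantitative form of Binyamini and Novikov (2019, Theorem 1).

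**Lemma S2.** *Let $H\subset c$ be simple and $0<u\le1$. Suppose that, for some direction $v$, every segment in $H$ parallel to $v$ has length $O(u)$. Then $H$ is covered by $\ell^{O(1)}u^{-(d-1)}$ subsets of diameter at most $u$, in each of which the midpoint of any two points is within $O(u^2/\ell^2)$ of $H$.*

*Proof.* Consider the pairs of endpoints of the maximal segments of $H$ in direction $v$, including degenerate segments. They form a simple set. Its dimension is at most $d-1$, because each line contains finitely many such segments.

Parametrize this set by maps $\Phi$ as above, and divide each parameter cube into subcubes of side at most $u/\ell$. The segments belonging to one subcube have a union of diameter $O(u)$.

Take points on the segments with parameters $\sigma_1,\sigma_2$ in one subcube. The segments are parallel and equally oriented, so the midpoint of the two points lies on the segment with endpoint pair $\{\Phi(\sigma_1)+\Phi(\sigma_2)\}/2$. This pair is within $O(u^2/\ell^2)$ of $\Phi((\sigma_1+\sigma_2)/2)$, whose segment lies in $\overline H$. Splitting each union into $O(1)$ parts gives diameter at most $u$. ∎

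*Proof of Lemma S1.* If $\mathcal X$ misses the interior of $Q_2$, then $2K_{y_1}\le\iota$ on $\mathcal X$ and the claim is immediate. Otherwise write $W=\mathcal X\cap Q_2=\prod_i[w_i^-,w_i^+]$.

**Step 1: a polynomial model.** By Taylor expansion, there is a rational polynomial $p$ of degree at most $2\lceil\ell^3\rceil$ such that

$$t-F_\chi-4\iota\le p\le t-F_\chi-2\iota\quad\text{on }Q_2 . \tag{S.1}$$

Choose the first such $p$ in a fixed enumeration. The partition will depend on $\chi$ only through $p$, which gives measurability.

Let $E$ be the Taylor polynomial of the exponential of degree $\lceil\ell^3\rceil$. For $0\le r=O(\ell^2)$, each of $E(r),E'(r),E''(r)$ lies in $[(1-\iota/4)e^r,e^r]$. Define

$$\psi(x,y)=p(x)\,E(|x-y|^2/2),\qquad x\in W,\ y\in\bar c .$$

This is approximately the weight needed at $y$ to raise $F_\chi(x)$ to the threshold. For $e,e'\in W$ with $p(e),p(e')<0$, put

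$$\mathsf B_{ee'}(y)=\inf_\Gamma\max_{x\in\Gamma}\psi(x,y),$$

where $\Gamma$ ranges over paths in $W$ from $e$ to $e'$. This function is continuous in $y$. The infimum is attained: a nested intersection of compact connected sets is connected, and connected semialgebraic sets are path-connected.

Define the vector field $V_i=(x_i-w_i^-)(w_i^+-x_i)\,\partial_{x_i}\psi$ on $W$. Its zeros are the critical points of $\psi(\cdot,y)$ on the faces of $W$. Call a zero a *pass* unless it is an interior point with positive definite Hessian.

If $\mathsf B_{ee'}(y)>0$, then it is the value of $\psi(\cdot,y)$ at a pass. To see this, take an optimal path. It avoids interior nondegenerate minima at that level, since they are isolated points of the sublevel set. If it met no pass at that level, flowing along $-V$ would move it strictly below the level. Adding the flow lines from $e$ and $e'$ would then give a better path.

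**Step 2: curvature of the pass height.** Define the simple function

$$g(y)=\max\Big(\{1\}\cup\{\psi(x,y):\ x\text{ is a pass for }y,\ \psi(x,y)\le2\}\Big).$$

We claim that on any open set where $g>1$ and $g$ is $C^2$,

$$\lambda_{\max}(\nabla^2\log g)\ge1/2 . \tag{S.2}$$

Choose a pass $x(y)$ attaining $g(y)$, semialgebraically. By continuity, it suffices to prove (S.2) where $x(y)$ is smooth and stays in one open face.

Let $k(x)=\log E(|x|^2/2)$, $S=\nabla^2k(x(y)-y)$ and $X=\partial x/\partial y$. The bounds on $E$ give $S\succeq I/2$. Criticality gives $\nabla\log g=-\nabla k(x(y)-y)$, so

$$\nabla^2\log g=S-SX .$$

On a proper face, $X$ is singular, and we take a unit vector $v$ in its kernel.

In the interior, differentiating the critical point equation gives $S'X=S$, where $S'=\nabla_x^2\log\psi$ is not positive definite. Thus $X$ is invertible and $SX=X^\top S'X$. Some unit vector $v$ then has $v^\top SXv\le0$. In both cases (S.2) follows.

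**Step 3: the partition.** Let $O$ be the set of interior points of $c$ near which either $g\equiv1$, or $g$ is $C^2$ with $1<g<2$. It is simple and open. It is dense in $c$ because, by (S.2), $\{g=2\}$ has empty interior.

On a component $O'$ of $O$, no pass has value $2$. Hence $\mathsf B_{ee'}\ne2$ on $O'$, by Step 1. Continuity and connectedness give, for all $e,e'$ as above,

$$\mathsf B_{ee'}(y_1)<2\text{ for some }y_1\in\overline{O'}\quad\Longrightarrow\quad\mathsf B_{ee'}(z)\le g(z)\text{ for all }z\in O'. \tag{S.3}$$

Put $\sigma=\ell^{-3}$ and $\theta=\sigma\epsilon$. For each component $O'$, each $u=2^j\sqrt\theta\le1$ with $j\ge0$, and each $v\in\{e_i,(e_i\pm e_{i'})/\sqrt2:i\ne i'\}$, let

$$H=\{y\in O':\ u^2\le\log(2/g(y))+\theta<4u^2,\ \ |\partial_v^2\log g(y)|\ge1/(2d)\}.$$

Omit the last condition when $g\equiv1$ on $O'$. These sets are simple, and by (S.2) they cover $O$.

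Along a segment of $H$ parallel to $v$, the function $\log g$ varies by at most $3u^2$. Its second derivative has a fixed sign and modulus at least $1/(2d)$, so the segment has length $O(u)$. When $g\equiv1$ and $H$ is nonempty, $u>0.4$ and the same bound is trivial.

Apply Lemma S2 to each $H$, take closures, and make the resulting sets disjoint. This partitions $c$ into $\ell^{O(1)}\theta^{-(d-1)/2}$ pieces.

Let $y_1,y_2$ lie in one piece, with midpoint $\bar y$. There is a point $z$ in the corresponding $H$ with $|z-\bar y|=O(u^2/\ell^2)$. Put $\omega=g(z)$. On $W$, the arithmetic–geometric mean inequality gives

$$K_{y_1}+K_{y_2}\ge2e^{-|y_1-y_2|^2/8}K_{\bar y}\ge2e^{-u^2}K_z\ge(1-\theta)\,\omega K_z . \tag{S.4}$$

**Step 4: moving the repeated point to $z$.** Suppose $\beta(F+2K_{y_1})>t$. Take a polygonal path from $x_1$ to $x_2$ on which $F+2K_{y_1}>t$. Outside the interior of $Q_2$, it satisfies $F'\ge F>t-\iota$. It remains to replace its finitely many excursions into that interior.

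On an excursion from $e$ to $e'$, (S.1) gives $p<2K_{y_1}-\iota$. Therefore $p(e),p(e')<0$ and $\mathsf B_{ee'}(y_1)<2$. By (S.3), there is a path $\Gamma\subset W$ from $e$ to $e'$ on which $\psi(\cdot,z)\le\omega$. On this path $p\le\omega K_z+\iota$. With $t'=t-5\iota$, (S.1) yields

$$F_\chi+\omega K_z\ge t'\ \text{ on }\Gamma,\qquad F_\chi(e),\,F_\chi(e')\ge t'. \tag{S.5}$$

By (S.4), it suffices to join $e$ to $e'$ within $\{x\in W:\widetilde F(x)\ge t'\}$, where

$$\widetilde F=(1+\epsilon)F_\chi+(1-\theta)\,\omega K_z .$$

**Step 5: rerouting.** At points of $\Gamma$ where $F_\chi\ge\sigma t'$, we have $\widetilde F\ge(1-\theta)t'+\epsilon\sigma t'=t'$. If this covers all of $\Gamma$, we are done.

Otherwise let $x$ be the first or the last point of $\Gamma$ with $F_\chi(x)=\sigma t'$. Let $z^*$ be the projection of $z$ onto $W$. We show that $\widetilde F\ge t'$ on the segment from $x$ to $z^*$. The two segments then replace the middle of $\Gamma$.

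Put $q(x')=(|x'-z|^2-|z^*-z|^2)/2$. This function is convex, vanishes at $z^*$, and is at least $|x'-z^*|^2/2$ on $W$. Also $|\nabla\log F_\chi|=O(\ell)$ on $W$, since $\chi$ is supported on $Q_3$.

Suppose first that $q(x)\ge\ell^{-2}$. At $x_\lambda=(1-\lambda)x+\lambda z^*$, we have

$$K_z(x_\lambda)\ge K_z(x)\{1+\lambda q(x)\},\qquad F_\chi(x_\lambda)\ge F_\chi(x)\{1-O(\lambda\ell\sqrt{q(x)})\}.$$

Since $\omega K_z(x)\ge(1-\sigma)t'$,

$$\widetilde F(x_\lambda)-\widetilde F(x)\ge\lambda t'\big\{q(x)/2-O(\sigma\ell\sqrt{q(x)})\big\}\ge0 .$$

Suppose instead that $q(x)<\ell^{-2}$. The set $\{q\le2\ell^{-2}\}\cap W$ has diameter at most $4/\ell$, so $F_\chi=O(\sigma t')$ on it. By (S.5), it excludes $e$. Thus $\Gamma$ has a point with $q=2\ell^{-2}$, and at that point $\omega K_z\ge(1-O(\sigma))t'$. On the segment we have $q\le\ell^{-2}$, and so

$$\widetilde F\ge(1-\theta)\,e^{\ell^{-2}}(1-O(\sigma))\,t'\ge t'.\qquad∎$$

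### S4 Proof of Proposition 2

Let $f(\xi)=\mathbf 1\{\beta(\xi+\zeta)\ge t-5\iota\}$. For a cell $c$, let $\lambda_c=\nu(c)$, and let $I_c$ be the part of the integral in Proposition 2 over $c$. Clearly $I_c\le\lambda_c$.

Let $B_c$ be the ball of radius $\ell^4$ about the centre of $c$, and put $w_c=\nu(B_c)$. Bounded overlap gives $\sum_cw_c\le\ell^{O(1)}L$. Set $\bar w=L^{1/4}$ if $d\le5$, and $\bar w=L^{4/(3d+1)}$ if $d\ge6$.

Assign each cell to the first of the following classes that applies.

- *Heavy:* $\lambda_c>1$.
- *Crowded:* $w_c>\bar w$, or $B_c$ contains $x_1$, $x_2$ or a point of $\zeta$.
- *Remote:* $w_c\le1$.
- *Regular:* all other cells.

The event that $\xi+\zeta$ has more than $L^2$ points has probability $O(L^{-2})$. We absorb it into errors $O(L^{-2}\lambda_c)$, whose sum is negligible.

**Remote cells.** Let $y\in c$, and suppose that $\beta(\xi+\zeta+2\delta_y)>t$ but $f(\xi)=0$. A path witnessing the first inequality must come within $\ell$ of $y$. It starts outside $B_c$, so it meets the spheres of radius $3\ell j$ about $y$, for $1\le j\le\ell^3/4$.

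At each meeting point $F_{\xi+\zeta}>t-\iota>\iota$, so some point of $\xi$ lies within $\ell$ of it. These points are distinct and lie in $B_c$. Since $w_c\le1$, this has probability at most $1/\lfloor\ell^3/4\rfloor!=O(L^{-2})$. Hence $I_c=O(L^{-2}\lambda_c)$ is an upper bound for these cells.

**Heavy and crowded cells.** For $y,y_1,y_2,y_3\in c$, we have

$$K_{y_1}+K_{y_2}+K_{y_3}\ge2K_y-\iota .$$

Indeed, $K_{y_i}\ge\frac23K_y$ within distance $\ell$ of $y$, and $2K_y\le\iota$ elsewhere.

Put $U_c=\xi(c)\{\xi(c)-1\}\{\xi(c)-2\}/\lambda_c^2$, which has mean $\lambda_c$. The multivariate Mecke formula (Last and Penrose, 2017) gives

$$\mathbb E[fU_c]=\lambda_c^{-2}\int_{c^3}\mathbb Ef(\xi+\delta_{y_1}+\delta_{y_2}+\delta_{y_3})\,d\nu^3 .$$

Therefore $I_c\le{\rm Cov}(f,U_c)$. The $U_c$ are independent, with variances $9\lambda_c+18+6/\lambda_c\le18(\lambda_c+1/\lambda_c)$. For any finite family of cells of positive mass, Cauchy–Schwarz gives

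$$\sum I_c\le\Big\{18\sum(\lambda_c+1/\lambda_c)\Big\}^{1/2}. \tag{S.6}$$

Heavy cells thus contribute at most $6\sqrt L$.

There are at most $M=\ell^{O(1)}L/\bar w$ crowded cells. Use $I_c\le\lambda_c$ for those with $\lambda_c\le M^{-1/3}$, and (S.6) for the others. Their total is at most $7M^{2/3}=L^{\gamma_d-1+o(1)}$.

**Regular cells: raising the local density.** Fix a regular cell and let $\chi=\xi|_{Q_3}$. Divide $Q_3$ into $J=\lceil\ell^{1/d}\rceil^d=O(\ell)$ equal subcubes. In each subcube containing $k$ points of $\chi$, add $\lfloor\sqrt k\rfloor$ independent points from the normalized restriction of $\nu$ to that subcube. Call the resulting configuration $\chi'$.

On $Q_2$, kernels centred in the same subcube differ by a factor at most $\exp(C\ell^{2-1/d})=L^{o(1)}$. Also $\lfloor\sqrt k\rfloor\ge\sqrt k/2$. So if $\chi$ has at most $w_c\ell^3$ points, then

$$F_{\chi'}\ge(1+\epsilon_c)F_\chi\ \text{ on }Q_2,\qquad \epsilon_c=\tfrac12e^{-C\ell^{2-1/d}}(w_c\ell^3)^{-1/2}. \tag{S.7}$$

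This modification changes the law of $\chi$ by a controlled amount. Let $P(k)$ be the probabilities of any Poisson law, and write $j=\lfloor\sqrt k\rfloor$. Then

$$\frac{P(k)^2}{P(k+j)}=P(k-j)\prod_{i=1}^j\Big(1+\frac j{k-j+i}\Big)\le e^2P(k-j).$$

The map $k\mapsto k+j$ is injective, and $k\mapsto k-j$ is at most two-to-one. Summing over $k$ gives at most $2e^2<15$. Hence the law of $\chi'$ has a density with respect to the law of $\chi$, with second moment at most $15^J=L^{o(1)}$.

Let $\mathcal G$ be the event that $\chi(Q_3)\le w_c\ell^3$ and $\chi'(c)\le\ell^3$. Recall that $\lambda_c\le1<w_c$. Poisson tail bounds, together with Cauchy–Schwarz for $\chi'$, give $\Pr(\mathcal G^c)=O(L^{-2})$.

**Regular cells: adding a pair.** On $\mathcal G$, take the partition of Lemma S1 with $\epsilon=\epsilon_c$. It has at most $k_c=L^{o(1)}w_c^{(d-1)/4}$ pieces. Define

$$r_\chi=\sum_{A}\frac{\mathbf 1_{A\times A}}{\nu(A)},$$

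where the sum is over pieces of positive mass. Then $\int r_\chi^2\,d\nu^2\le k_c$, and $\int r_\chi(y_1,y_2)\,\nu(dy_2)=1$ for almost every $y_1\in c$.

For functions $\varphi$ of a configuration in $Q_3$, define the positive linear functional

$$\mathcal L(\varphi)=\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{c^2}\varphi(\chi'+\delta_{y_1}+\delta_{y_2})\,r_\chi\,d\nu^2\Big].$$

Apply Cauchy–Schwarz first in $(y_1,y_2)$ and then to the density of $\chi'$. The Mecke formula then gives

$$\mathcal L(\varphi)^2\le k_c15^J\,\mathbb E\Big[\mathbf 1\{\chi(c)\le\ell^3\}\int_{c^2}\varphi(\chi+\delta_{y_1}+\delta_{y_2})^2d\nu^2\Big]\le k_c15^J(\ell^3+2)^2\,\mathbb E\varphi(\chi)^2 .$$

By the Riesz representation theorem, $\mathcal L(\varphi)=\mathbb E[\varphi(\chi)U_c]$ for a function $U_c$ of $\chi$ satisfying

$$\mathbb EU_c\le\lambda_c,\qquad \mathbb EU_c^2\le L^{o(1)}w_c^{(d-1)/4}.$$

Now condition on $\xi$ outside $Q_3$ and take $\varphi=f$. Apply Lemma S1 with $F=F_{\xi+\zeta}$ and $F'=F+F_{\chi'-\chi}$. Its hypotheses hold by (S.7) and because $\zeta$ has no point in $Q_3$. We obtain

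$$\mathbb E[fU_c]\ge\int_c\Pr\{\beta(\xi+\zeta+2\delta_y)>t\}\,\nu(dy)-O(L^{-2}\lambda_c).$$

Thus $I_c\le{\rm Cov}(f,U_c)+O(L^{-2}\lambda_c)$.

Each $U_c$ is independent of all but $\ell^{O(1)}$ of the others. The regular cells therefore contribute at most

$$L^{o(1)}\Big(\sum_cw_c^{(d-1)/4}\Big)^{1/2}+o(1)\le L^{o(1)}\big(L\max\{1,\bar w^{(d-5)/4}\}\big)^{1/2}=L^{\gamma_d-1+o(1)} .$$

Adding the four classes proves the proposition. ∎

### S5 Proof of Theorem 3

Let $\mu_t^\infty$ be the partition law of $L$ i.i.d. draws from $P_0$. By (2.2) and the triangle inequality, it suffices to bound the expected total variation distance from $\mu_t^m$ to $\mu_t^\infty$, averaged over $t\in\mathcal I$, for $m\in\{n,N\}$. By (U1), conditioning on no fresh draws costs at most $\alpha L/m$. We do so throughout.

**Step 1: variability over the data.** This is the standard argument based on the decomposition of Hoeffding (1948).

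Fix a partition $s$. Let $\Psi$ indicate that the trajectory produces $s$, and let $\mathsf A$ be the set of ancestors. Given the ancestry, write $\Psi=\sum_{A\subseteq\mathsf A}\Psi_A$ for its orthogonal decomposition in the data. For nonempty $A$, (U2) gives $\Pr(A\subseteq\mathsf A)\le L/m$. By Cauchy–Schwarz,

$${\rm Var}\,\mu_t^m\{s\}=\sum_{A\ne\emptyset}\mathbb E\big(\mathbb E[\Psi_A\mid Y_{1:m}]\big)^2\le\frac Lm\sum_{A\neq\emptyset}\mathbb E\Psi_A^2\le\frac Lm .$$

The number of partitions depends only on $R$. Hence $\mathbb E\,{\rm TV}(\mu_t^m,\mathbb E\mu_t^m)=O(\sqrt{L/m})$.

**Step 2: one repeat in a sample of fixed size.** Fix a pair of reference points. Let $\bar f(\xi)$ be the fraction of $t\in\mathcal I$ with $\beta(\xi)>t$. This function is increasing in $\xi$. By (A1), it changes by at most $L^{-3}$ when $F_\xi$ changes by at most $\iota$ on $\mathcal X$.

Let $\xi_j$ consist of $j\in[L/2,L]$ i.i.d. draws from $P_0$, and let $Y\sim P_0$ be independent of it. We claim that, for every $\zeta$ with at most $\sqrt L$ points,

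$$\mathbb E\big[\bar f(\xi_j+\zeta+2\delta_Y)-\bar f(\xi_j+\zeta)\big]\le L^{\gamma_d-2+o(1)} . \tag{S.8}$$

Let $\mathcal N$ be the set of points within $\log L$ of $\mathcal X$, and put $p=P_0(\mathcal N)$. By (A2), $p\le1-p_0$. Deleting draws outside $\mathcal N$ changes the left side of (S.8) by $O(L^{-3})$.

Compare $\xi_j|_{\mathcal N}$ with the Poisson process of intensity $\nu=jP_0|_{\mathcal N}$. At a configuration with $k$ points, the density of the former with respect to the latter is

$$\frac{{\rm Bin}(j,p)\{k\}}{{\rm Poi}(jp)\{k\}}=\frac{{\rm Poi}(j(1-p))\{j-k\}}{{\rm Poi}(j)\{j\}}=O(p_0^{-1/2}),$$

by Stirling's formula. The increment in (S.8) is nonnegative, so we may pass to the Poisson process at the cost of this constant.

Now average Proposition 2 over $t\in\mathcal I$ and divide by $j$. The shift $5\iota$ contributes $O(L^{-3})$. This proves (S.8).

**Step 3: all repeats.** Let $k$ be the number of pairs of draws with a common ancestor. By (U2), $\mathbb Ek\le L^2/m$. The probability that some ancestor occurs three times is at most $\min\{1,L^3/m^2\}\le L^{3/2}/m$. Outside an event of probability $O(L^{3/2}/m)$, there are thus no triples and $4k\le\sqrt L$.

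Given such an ancestry, and averaging over the data, the urn trajectory and an i.i.d. trajectory can be realized as

$$\xi_{L-2k}+2\sum_{i\le k}\delta_{Z_i}\qquad\text{and}\qquad\xi_{L-2k}+\sum_{i\le2k}\delta_{Z_i},$$

where the $Z_i$ are further independent draws from $P_0$. Both configurations lie between

$$\xi^-=\xi_{L-2k}\qquad\text{and}\qquad\xi^+=\xi_{L-2k}+2\sum_{i\le2k}\delta_{Z_i}.$$

If their partitions differ at level $t$, then some pair of reference points has $\beta(\xi^-)\le t\le\beta(\xi^+)$. For a given pair, the probability of this event, averaged over $t$, is $\mathbb E[\bar f(\xi^+)-\bar f(\xi^-)]$. Adding the $2k$ repeated points one at a time and applying (S.8) bounds it by $2kL^{\gamma_d-2+o(1)}$.

Sum over pairs of reference points and average over $k$. The average of ${\rm TV}(\mathbb E\mu_t^m,\mu_t^\infty)$ over $\mathcal I$ is then at most $L^{\gamma_d+o(1)}/m$. Together with Step 1, this proves the theorem for large $L$. Enlarging $C$ covers the remaining values. ∎
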